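# The Limits of Weighted Sampling in MDPs with Side Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Weighted sampling learns the transition probabilities of a Markov decision process by crediting each sample, at a discount, to states known to resemble the one where it was collected. The best choice of weights was left open when the method was introduced. We study it for the task of learning each transition probability with a small prescribed error and failure probability, when the similarity bounds form a metric and the cost is the worst-case number of visits to states not yet learned. Every weighting function that meets this requirement on all metrics is dominated, up to a factor 1 + o(1), by a triangular one. However, even the best weights can be far from optimal. If the best learner needs as many samples as direct sampling spends on $D$ states, triangular weights need $O(D^{3/2})$ in the same units. We construct metrics on which all fixed nonnegative weights, even if tuned separately for each pair of states, need $\Omega(D^{3/2})$. The largest loss on $N$ states is a factor $\Theta(N^{1/3})$. It becomes a constant if one counter is added, or if a constant factor more error is allowed. The originally proposed weights $(1-d)^n$ need $e^{\Theta(\sqrt D)}$ in the worst case, even with the best $n$, and remain polynomially suboptimal when allowed a constant factor more error.**

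## I. Introduction

This paper asks how much can be gained by choosing the weights well in the indirect sampling method of Ornik et al. [11]. The method is meant for an agent, such as a planetary rover, that does not know its transition probabilities but has bounds $d(s,\bar s)$ on how much they differ between states. A sample taken at $\bar s$ counts as a fraction $w(d(s,\bar s))$ of a sample at $s$. A state becomes known once its fractions add up to a threshold $m$.

For the weights $w_n(d)=(1-d)^n$ on $N$ states, [11] bounds the estimation error by $1-N^{-1/n}$, assuming that empirical frequencies are exact. It separately bounds the number of visits to unknown states, and derives its control guarantees from that number. The optimal choice of weights is posed there as an open question.

We treat the two sides together: we prescribe the error, sampling noise included, and ask how few visits to unknown states suffice. The unit of cost is the number $m_0$ of samples that direct sampling spends on one state. In this unit the best learner has cost $\Theta(D)$, where $D\in[1,N]$ is an effective number of states defined in (3). The table gives the worst cost over metrics with at most $D$ effective states, when the parameters of each method are optimized for the metric at hand. All entries are for the same, sufficiently small, error and failure probability.

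| Method | Worst-case cost | Result |
|---|---|---|
| Weights $(1-d)^n$ | $e^{\Theta(\sqrt D)}$ | Theorem 11 |
| Equal weights within a radius | $\Theta(D^2)$ | Proposition 10 |
| Triangular weights, or the best nonnegative weights | $\Theta(D^{3/2})$ | Theorem 8 |
| Best learner | $\Theta(D)$ | Proposition 7 |

The third row is our main result, and marks the limit of what tuning the weights can achieve. We also identify the best weighting functions among those that are accurate on all metrics (Theorem 6).

Exploration methods for metric state spaces reuse samples within a radius [5], [12] or smooth them with a kernel [3], and have guarantees in terms of covering numbers. Those guarantees give up constant factors in the radius, which can change a covering number of a general metric arbitrarily. They therefore do not separate the last three rows of the table. Work on feedback graphs [2], [6] treats side observations that are unbiased, while indirect samples are biased.

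In statistics, triangular weights are classical for estimating a Lipschitz function from given sample locations, with a bandwidth fitted to those locations [14]; see [13] for this approach in system identification. In the usual asymptotic regime, the choice of kernel affects only constants [1]. In our problem the weights are fixed before the locations are seen, and they also decide when sampling stops. To our knowledge, neither the dominance of triangular weights in this setting nor the first three rows of the table were known. The last row is a yardstick assembled from standard arguments, which we credit in Section IV.

Section II defines accuracy and cost and collects the tools we use. Section III finds the best weighting functions that are accurate on all metrics. Section IV proves that all weights can be polynomially suboptimal, and Section V treats the weights $(1-d)^n$. Longer proofs are in the Appendix.

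*Notation:* We write $x_+=\max\{x,0\}$, and read $c/0$ as $+\infty$ for $c>0$. For a function $g$ and a probability distribution $\mu$ on the states, $\langle g\rangle_\mu=\sum_{s,\bar s}\mu(s)\mu(\bar s)\,g(d(s,\bar s))$.

## II. Accuracy and Cost of Indirect Sampling

Let $(S,A,P)$ be a Markov decision process (MDP) with $N=|S|\ge2$ states. The side information consists of a metric $d:S\times S\to[0,1]$ and permutations $\Pi_{s,\bar s}$ of $S$, with $\Pi_{s,s}$ the identity, such that

$$|P(s,a,s')-P(\bar s,a,\Pi_{s,\bar s}(s'))|\le d(s,\bar s)\tag{1}$$

for all $s,\bar s,s'$ and $a$. Samples are not shared between actions, so we fix one action $a$ and state all counts for it.

A *path* is the sequence $s_1,s_2,\dots$ of states at which $a$ is played. As in the Appendix of [11], any sequence is allowed. The state $s_i$ may depend on earlier outcomes. A *learner*, possibly randomized, is given the side information and observes the path and its outcomes. It may at any time declare a state $s$ *known*, and it then outputs a final estimate $\tilde P(s,a,\cdot)$. The following definition is in the spirit of the "knows what it knows" model [8].

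*Definition 1:* Fix $\varepsilon,\delta>0$. A learner is *accurate for $d$* if, for all permutations and MDPs satisfying (1), all paths, and all $s,s'\in S$,

$$\mathbb P\big(s\text{ is declared known and }|\tilde P(s,a,s')-P(s,a,s')|>\varepsilon\big)\le\delta .$$

Its *cost* is the supremum, over the same permutations, MDPs and paths, of the expected number of visits to states that are not yet known.

The cost is the number of estimate updates counted in [11]. A guarantee for all $s,s'$ at once follows by replacing $\delta$ with $\delta/N^2$. We put

$$L=\ln(2/\delta),\qquad m_0=L/(2\varepsilon^2),$$

so that $m_0$ is the Hoeffding threshold for direct sampling. **Throughout, $\varepsilon\le1/12$ and $\delta$ is below a sufficiently small absolute constant.** In particular, $m_0\ge72$.

We allow an arbitrary *weight matrix* $\omega:S\times S\to[0,\infty)$, scaled so that the threshold is 1.

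*Algorithm 2 (Weighted sampling)*

1. Give each state a counter, initially 0.
2. Ignore visits to known states.
3. On a visit to an unknown state $s_i$, raise the counter of every $s\in S$ by $\omega(s,s_i)$, cutting it off at 1.
4. When the counter of $s$ reaches 1, declare $s$ known and output $\tilde P(s,a,s')=\sum_i\lambda_iY_i$. Here $\lambda_i$ is the increase of the counter of $s$ at step $i$, and $Y_i\in\{0,1\}$ indicates that step $i$ led to $\Pi_{s,s_i}(s')$.

A *weighting function* is a nonincreasing $w:[0,1]\to[0,1]$ with $w(0)=1$ and $w(1)=0$. The pair $(w,m)$ stands for the matrix $\omega(s,\bar s)=w(d(s,\bar s))/m$. This gives the algorithm of [11] in the form analyzed in its Section III and Appendix, where every state receives total weight exactly $m$. General matrices also cover asymmetric weights and thresholds that vary between states.

A path is *legal* if it visits only unknown states. The cost of Algorithm 2 is the supremum of the lengths of legal paths. The *deficit* of a state is 1 minus its counter. When $s$ is understood, we write $d_i=d(s,s_i)$.

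Our upper bounds use the following standard inequality [4]. Let $\xi_i$ be $Y_i$ minus its conditional mean, and let the weights $c_i\ge0$ be determined before the outcome of step $i$. For each fixed $\tau>0$, with probability at least $1-\delta$,

$$\Big|\sum_{i\le j}c_i\xi_i\Big|\le\tau+\frac{L}{8\tau}\sum_{i\le j}c_i^2\quad\text{for all }j.\tag{2}$$

This is Ville's inequality for the supermartingales $\exp(\pm\beta\sum c_i\xi_i-\beta^2\sum c_i^2/8)$ with $\beta=L/\tau$.

We define the *effective number of states* $D_\varepsilon\in[1,N]$ by

$$\frac1{D_\varepsilon}=\min_\mu\sum_{s,\bar s}\mu(s)\mu(\bar s)\Big(1-\frac{d(s,\bar s)}{\varepsilon}\Big)_+^2,\tag{3}$$

where $\mu$ ranges over probability distributions on $S$. This is the maximum diversity [7] of the matrix $(1-d/\varepsilon)_+^2$. Such quadratic forms bound path lengths by a double count of the kind that goes back to Motzkin and Straus [9].

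*Lemma 3:* Let $g\ge0$, $g(0)\le1$, and $\langle g\rangle_\mu\ge c>0$ for all $\mu$. If $\sum_{i<j}g(d(s_i,s_j))<1$ for every $j\le T$, then $T\le3/c$.

*Proof:* Taking $\mu$ to be the empirical distribution of $s_1,\dots,s_T$ gives $cT^2\le\sum_{i,j}g(d(s_i,s_j))\le3T$. ■

Our lower bounds use a rover on a ring. Identify $S$ with $\mathbb Z_N$ and let $\Pi_{s,\bar s}(s')=s'+\bar s-s$. In the MDP $\mathcal M_f$, action $a$ moves the rover from $s$ to $s+1$ with probability $f(s)$, and otherwise leaves it in place. Then (1) holds whenever $f$ is 1-Lipschitz for $d$. With a second action that always advances, every fixed path can be produced by a controller.

The first of the next two lemmas is a standard change of measure. The second turns it into a test for weights.

*Lemma 4:* Let $\kappa\in(0,1/2]$ and $\rho=\sqrt{\kappa/8}$, and let $\delta$ be small enough in terms of $\kappa$. Let $\mathbb P_p$ and $\mathbb P_q$ be the laws of finitely many independent Bernoulli variables with means $p_i$ and $q_i$ in $[\frac12-\rho,\frac12+\rho]$, together with an independent random seed. If some event $E$ has $\mathbb P_p(E)\le\delta$ and $\mathbb P_q(E)\ge1/12$, then $\sum_i(q_i-p_i)^2\ge(1-\kappa)L/2$.

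*Lemma 5:* Let $\kappa,\rho,\delta$ be as in Lemma 4. Suppose that $\omega$ is accurate for $d$ and that a fixed legal path makes $s$ known. Then, for all *shifts* $t_i\in[0,\rho]$,

$$\sum_i\lambda_i\big(\min\{d_i,\rho\}+t_i\big)\ge\varepsilon\quad\Longrightarrow\quad\sum_it_i^2\ge(1-\kappa)\frac L2 .\tag{4}$$

Except in Theorem 6, we take $\kappa=1/2$. Then $\rho=1/4$, and the conclusion reads $\sum_i(t_i/\varepsilon)^2\ge m_0/2$. Shifts that we do not specify are zero.

## III. The Best Weighting Functions

For $h\in(0,\varepsilon)$, define the *triangular weights*

$$g_h(x)=\frac8L(\varepsilon-h)(h-x)_+ .$$

They equal $w(x)/m$ for $w(x)=(1-x/h)_+$ and $m=L/(8h(\varepsilon-h))$.

*Theorem 6:*

(i) For every $h\in(0,\varepsilon)$, the weights $g_h$ are accurate for every metric.

(ii) Let $\kappa\in(0,1/2)$, and let $\varepsilon$ and $\delta$ be small enough in terms of $\kappa$. If $(w,m)$ is accurate for every metric on every finite state set, then there is $h\in[\varepsilon/2,\varepsilon)$ such that

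$$(1-2\kappa)\,w(x)/m\le g_h(x)\quad\text{for all }x\in[0,1].$$

To prove (i), apply (2) with $c_i=\lambda_i$ and $\tau=\varepsilon-h$. When $s$ becomes known, $\sum\lambda_i=1$, and $\lambda_i\le g_h(d_i)$ for all $i$. By (1), the error is at most

$$\sum_i\lambda_id_i+(\varepsilon-h)+\sum_i\lambda_i(h-d_i)=\varepsilon .$$

Part (ii) is proved in the Appendix.

No member of the family with $h\in[\varepsilon/2,\varepsilon)$ dominates another, since raising $h$ widens the support and lowers $g_h(0)$. The choice $h=\varepsilon/2$ gives exactly $m=m_0$. Thus the weights $(1-2d/\varepsilon)_+$ keep both the threshold and the guarantee of direct sampling, for any number of states.

The theorem has a geometric explanation. If all samples came from one distance $x<\varepsilon$, Hoeffding's inequality would justify the weight $2(\varepsilon-x)^2/L$. This parabola is convex, so it overstates the accuracy of an average over a mixture of distances. Weights that are safe for all mixtures must lie under one of its tangent lines, and the $g_h$ are the positive parts of these tangents.

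## IV. A Lower Bound for All Weights

A learner can use the whole parabola if it keeps separate counters for averaging and for stopping. Put $u_i=(\varepsilon-d_i)_+$, and let sums run over visits to unknown states. The *two-counter learner* declares $s$ known once $\sum u_i^2\ge L/2$, and then outputs $\sum u_iY_i/\sum u_i$.

These averaging weights have the form found in [14]. Sums of squared margins such as $\sum u_i^2$ also appear in the exploration constraints of Ok, Proutiere and Tranos [10].

*Proposition 7:* For every metric, the two-counter learner is accurate and has cost at most $3D_\varepsilon m_0$. Every accurate learner has cost at least $D_\varepsilon m_0/10$.

We now compare Algorithm 2 with this benchmark. To show how the comparison depends on the error requirement, we measure the benchmark at error $(1-\gamma)\varepsilon$, while the weights need only achieve error $\varepsilon$. The case $\gamma=0$ is the comparison on equal terms.

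*Theorem 8:* Write $D=D_{(1-\gamma)\varepsilon}$.

(i) Let $\gamma\in[0,1/2]$. For every metric, there is $h\in(0,\varepsilon)$ such that $g_h$ has cost at most

$$8\,m_0\min\{D^{3/2},\,D/\gamma,\,N\}.$$

(ii) Let $\gamma\in[0,1/8]$, let $k\ge64$ be an integer, and let $N$ be a multiple of $k$. There is a metric on $N$ states with $D=k$ for which every accurate weight matrix has cost at least

$$\frac{m_0}{432}\min\{D^{3/2},\,D/\gamma,\,N\}.$$

The metric in (ii) takes two nonzero values. Put $\eta=2\max\{\gamma,k^{-1/2}\}\le1/4$ and $r=(1-\eta)\varepsilon$. Split $S$ into groups of $k$ states, and for $s\ne\bar s$ let

$$d(s,\bar s)=\begin{cases}2r,& s,\bar s\text{ in the same group},\\ r,&\text{otherwise.}\end{cases}\tag{5}$$

Each state faces a choice. Samples from other groups leave a margin of only $\eta\varepsilon$ for noise. A state that relies on them must give little weight to its own samples, because a few heavily weighted samples could use up that margin. If most states do this, a path that stays in one group learns slowly. If most do not, they each need about as many direct samples as they would without side information.

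Setting $\gamma=0$ and using $\min\{\sqrt D,N/D\}\le N^{1/3}$, with equality at $D=N^{2/3}$, gives the following.

*Corollary 9:* For every metric, the least cost of an accurate weight matrix is at most $80N^{1/3}$ times the least cost of an accurate learner. For every cube $N\ge512$, there is a metric on which every accurate weight matrix has cost at least $Nm_0/432$, while the two-counter learner has cost at most $3N^{2/3}m_0$.

On that metric, no choice of weights improves on direct sampling by more than a constant factor.

We record two complements. The first shows that, for weighting functions, the loss persists when the agent chooses its own path. The second treats the rule that counts all samples within a radius equally.

*Proposition 10:*

(i) For all integers $N>k\ge16$, there is a metric on $N$ states with $D_\varepsilon\le2k$ such that, for every accurate $(w,m)$, every path that makes all states known has length at least $m_0\min\{k^{3/2},N\}/36$.

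(ii) Consider pairs $(w,m)$ in which $w$ is the indicator of an interval $[0,h]$. For every metric, some such pair is accurate and has cost at most $16D_\varepsilon^2m_0$. For the metric (5) with $\gamma=0$ and $N=k^2$, every accurate such pair has cost at least $D_\varepsilon^2m_0/18$.

## V. The Weights $(1-d)^n$

We return to the family $w_n(x)=(1-x)^n$, $n\ge0$, used in [11]. Both $n$ and $m$ may depend on the metric.

*Theorem 11:*

(i) For every even $N$, there is a metric with $D_\varepsilon\le72\ln^2N$ for which every accurate $(w_n,m)$ has cost at least $Nm_0/16$.

(ii) For every metric, some $(w_n,m)$ is accurate and has cost at most $12D_\varepsilon e^{4\sqrt{D_\varepsilon}}m_0$.

(iii) Let $\gamma\in(0,1)$ and $1<\beta<1/\gamma$, and let $\varepsilon$ be small enough in terms of $\gamma$ and $\beta$. There are metrics with $D=D_{(1-\gamma)\varepsilon}$ arbitrarily large for which every accurate $(w_n,m)$ has cost at least $cD^\beta m_0$, where $c=c(\gamma,\beta)>0$.

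The example in (i) has two terrain types. Distances within a type are slightly below $\varepsilon$, and distances between types are slightly above it. The function $w_n$ can tell these apart only when $n$ is so large that it discounts both almost entirely. On this example the cost is $\Omega(Nm_0)$ for $w_n$, against $O(m_0\ln^3N)$ for triangular weights and $O(m_0\ln^2N)$ for the two-counter learner.

Part (iii) shows that a polynomial loss survives a looser error requirement. When twice the benchmark's error is allowed, triangular weights cost at most $16Dm_0$. For each $\beta<2$ and small enough $\varepsilon$, the weights $w_n$ can still cost $\Omega(D^\beta m_0)$.

## VI. Conclusions

For learning to a small prescribed error from metric side information, replacing $(1-d)^n$ by triangular weights lowers the worst-case cost from $e^{\Theta(\sqrt D)}m_0$ to $\Theta(D^{3/2}m_0)$. No fixed nonnegative weights do better in the worst case. The remaining loss comes from using one counter both to average and to stop.

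Our examples contain many states at equal distances, like those in Proposition 6 of [11]. We do not claim comparable losses on low-dimensional terrain. Our bounds also concern visits to unknown states, and not the number of suboptimal control steps. A controller may succeed without learning every transition probability, and the best weights for a given reward function remain to be determined.

## Appendix

*Proof of Lemma 4:* Let $K=\sum(q_i-p_i)^2$, $\Lambda=\ln(d\mathbb P_q/d\mathbb P_p)$, and $v=\frac14-\rho^2\ge\frac3{16}$. On $[\frac12-\rho,\frac12+\rho]$ we have $1/(x(1-x))\le1/v$. This function is both the derivative of $\ln(x/(1-x))$ and the second derivative of the Bernoulli relative entropy in its first argument. Hence

$$\mathbb E_q\Lambda\le\frac K{2v}=\frac{2K}{1-\kappa/2},\qquad\operatorname{Var}_q\Lambda\le\frac K{4v^2}\le8K .$$

Put $b=2K/(1-\kappa/2)+14\sqrt K$. Chebyshev's inequality gives $\mathbb P_q(\Lambda>b)\le8/196<1/24$. Therefore $\delta\ge\mathbb P_p(E\cap\{\Lambda\le b\})\ge e^{-b}/24$, that is, $L\le\ln48+b$. If $K<(1-\kappa)L/2$, this yields

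$$L\le\ln48+\frac{1-\kappa}{1-\kappa/2}\,L+10\sqrt L,$$

which is false once $L$ is large in terms of $\kappa$. ■

*Proof of Lemma 5:* Use $\mathcal M_f$ with $f(\bar s)=\frac12-\rho+\min\{d(s,\bar s),\rho\}$, and take $s'=s+1$. The $Y_i$ are independent with means $p_i=f(s_i)$. Let $q_i=p_i+t_i$ and $Z=\sum\lambda_i(Y_i-q_i)$. By hypothesis, $\sum\lambda_iq_i\ge f(s)+\varepsilon$. Thus $Z>0$ implies an error greater than $\varepsilon$, and $\mathbb P_p(Z>0)\le\delta$.

Under $\mathbb P_q$, the variable $Z$ has mean zero and positive variance. The fourth cumulant of $Y_i$ is $q_i(1-q_i)(1-6q_i(1-q_i))\le0$, so $\mathbb E_qZ^4\le3(\mathbb E_qZ^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,

$$\frac{\mathbb E_qZ^2}3\le\frac{(\mathbb E_qZ^2)^3}{\mathbb E_qZ^4}\le(\mathbb E_q|Z|)^2=4(\mathbb E_qZ_+)^2\le4\,\mathbb E_qZ^2\cdot\mathbb P_q(Z>0).$$

Hence $\mathbb P_q(Z>0)\ge1/12$, and Lemma 4 applies. ■

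*Proof of Theorem 6(ii):* Assume that Lemma 5 applies with this $\kappa$, that $2\varepsilon\le\rho$, and that $8\varepsilon^2\le\kappa L/2$. Put $g=w/m$, $X=\{x:g(x)>0\}$, and $M=(1-2\kappa)L/2$.

Any finite sequence of distances from $s$, stopped when $s$ becomes known, comes from a legal path in some metric. Realize each zero by a visit to $s$, and each positive distance by a visit to a new state $\ell$ at that distance. For distinct new states, set $d(\ell,\ell')=\min\{1,d(s,\ell)+d(s,\ell')\}$. Since $w$ is nonincreasing, the counter of an unvisited $\ell$ is at most that of $s$. The path is therefore legal.

Applying (4) with zero shifts to a constant sequence shows that $X\subset[0,\varepsilon)$. For $z\in X$, put $u_z=\varepsilon-z$ and

$$I_z=\{\theta\in[0,\varepsilon]:Mg(z)\le2\theta u_z-\theta^2\}.$$

These sets are compact intervals. We show that $I_x\cap I_y\ne\emptyset$ for all $x\le y$ in $X$.

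For a probability vector $(\pi_x,\pi_y)$, let $\sigma=\pi_xu_x+\pi_yu_y$ and $V=\pi_xg(x)+\pi_yg(y)$. Choose the vector that maximizes $V/\sigma^2$. The derivative of $\ln V-2\ln\sigma$ in the direction of either endpoint is nonpositive, which gives

$$t_z:=\sigma g(z)/V\le2u_z-\sigma,\qquad z\in\{x,y\}.\tag{6}$$

Both sides of (6) have $\pi$-average $\sigma$, so equality holds whenever $\pi_z>0$. Also, $0<t_z\le2\varepsilon\le\rho$.

Take $\lceil\pi_x/g(x)\rceil$ samples at distance $x$ and then $\lceil\pi_y/g(y)\rceil$ samples at distance $y$, stopping when $s$ is known. Give shift $t_z$ to each sample at distance $z$. The samples at distance $x$ receive total weight at least $\pi_x$, and $u_x\ge u_y$. Only distances with $\pi_z>0$ occur, so equality in (6) gives

$$\sum_i\lambda_i(d_i+t_{d_i})-\varepsilon=\sum_i\lambda_iu_{d_i}-\sigma\ge0 .$$

By (4),

$$(1-\kappa)\frac L2\le\Big(\frac{\pi_x}{g(x)}+1\Big)t_x^2+\Big(\frac{\pi_y}{g(y)}+1\Big)t_y^2\le\frac{\sigma^2}V+8\varepsilon^2 .$$

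Thus $M\le\sigma^2/V$. By (6), $Mg(z)\le\sigma t_z\le2\sigma u_z-\sigma^2$ for both values of $z$, so $\sigma\in I_x\cap I_y$.

Compact intervals that intersect pairwise have a common point $\theta$, and here $\theta>0$ because $g(0)>0$. With $h=\varepsilon-\theta/2$, we obtain $Mg(z)\le4(\varepsilon-h)(h-z)$ for all $z\in X$. This is the assertion. ■

*Proof of Proposition 7:* Apply (2) with $c_i=u_i$ and $\tau=L/4$. When $s$ becomes known, $|\sum u_i\xi_i|\le L/4+\frac12\sum u_i^2\le\sum u_i^2$. The error is therefore at most $\sum u_i(d_i+u_i)/\sum u_i=\varepsilon$. The cost bound is Lemma 3 with $g(x)=(1-x/\varepsilon)_+^2/m_0$.

For the lower bound, draw $J=\lceil D_\varepsilon m_0/4\rceil$ states independently from a minimizer in (3), and use $\mathcal M_f$ with $f\equiv\frac12$. For $j\le J$, the sum $K_j=\sum_{i<j}(\varepsilon-d(s_i,s_j))_+^2$ has mean $(j-1)\varepsilon^2/D_\varepsilon\le L/8$. Hence $K_j<L/4$ with probability at least $1/2$.

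Fix a path with $K_j<L/4$. The inequality persists when $\varepsilon$ is replaced by a slightly larger $\varepsilon^+\le1/4$. Let $f_\pm=\frac12\pm(\varepsilon^+-d(s_j,\cdot))_+$. Split the event that $s_j$ is known before the outcome of step $j$ according to whether $\tilde P(s_j,a,s_j+1)\le\frac12$. One part is an error under $f_+$, and the other is an error under $f_-$. By Lemma 4, each part has probability less than $1/12$ under $f\equiv\frac12$.

The expected number of visits to unknown states is thus at least $J\cdot\frac12\cdot\frac56\ge D_\varepsilon m_0/10$. ■

*Proof of Theorem 8:* Write $\varepsilon'=(1-\gamma)\varepsilon$.

(i) The choice $h=\varepsilon/2$ has cost at most $N\lceil m_0\rceil\le2Nm_0$. For the other two bounds, let $\zeta=1/(2\sqrt D)$ and $h=(1-\zeta)\varepsilon'$. Then $\varepsilon-h\ge\varepsilon\max\{\gamma,\zeta\}$.

For $v\in[0,1]$ we have $v^2\le\zeta^2+2(v-\zeta)_+$. Apply this to $v(x)=(1-x/\varepsilon')_+$, for which $(h-x)_+=\varepsilon'(v(x)-\zeta)_+$. Since $\varepsilon'\ge\varepsilon/2$, every $\mu$ satisfies

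$$\langle g_h\rangle_\mu\ge\frac8L\cdot\varepsilon\max\{\gamma,\zeta\}\cdot\frac\varepsilon2\cdot\frac3{8D}=\frac{3\max\{\gamma,\zeta\}}{4Dm_0}.$$

Lemma 3 bounds the cost by $4Dm_0/\max\{\gamma,\zeta\}$, as required.

(ii) The function (5) is a metric. We first check that $D=k$. We have $1-r/\varepsilon'\ge\eta-\gamma\ge k^{-1/2}$. If $G$ is the sum of the squared $\mu$-masses of the groups, the quadratic form defining $D$ is at least

$$\sum_s\mu(s)^2+\frac{1-G}k\ge\frac Gk+\frac{1-G}k=\frac1k .$$

The uniform distribution on one group attains $1/k$, since $2r\ge3\varepsilon/2$.

Let $\omega$ be accurate. We may assume $\omega(s,s)>0$ for all $s$, as otherwise the cost is infinite. Any legal path can then be *completed at $s$* by visiting $s$ until it is known. Call $s$ *receptive* if some legal path that avoids $s$ leaves it a deficit of at most $\eta$. The next two claims use only that $\eta\le1/4$ and that distinct states are at distance at least $(1-\eta)\varepsilon$.

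*Claim 1:* If a legal path avoiding $s$ leaves it a deficit $\Delta\ge\eta/2$, then $\lceil\Delta/\omega(s,s)\rceil\ge m_0/18$.

*Claim 2:* If $s$ is receptive, then $\omega(s,s)\le36\eta/m_0$.

*Proof of Claim 1:* Complete the path at $s$. This takes $J=\lceil\Delta/\omega(s,s)\rceil$ visits, and we give each of them shift $3\varepsilon$. The sum in the hypothesis of (4) is at least

$$(1-\Delta)(1-\eta)\varepsilon+3\Delta\varepsilon\ge(1-\eta+2\Delta)\varepsilon\ge\varepsilon .$$

Hence $9J\ge m_0/2$.

*Proof of Claim 2:* Take a shortest legal path avoiding $s$ that leaves a deficit $\Delta\le\eta$. Suppose $\Delta<\eta/2$. Then its last sample raised the counter of $s$ by more than $\eta/2$. Complete the path at $s$ and give shift $3\varepsilon$ to that one sample. The sum in (4) is at least $(1-\eta/2)(1-\eta)\varepsilon+3\eta\varepsilon/2\ge\varepsilon$. This forces $9\ge m_0/2$, which is false.

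Therefore $\eta/2\le\Delta\le\eta$, and Claim 1 gives $\eta/\omega(s,s)\ge m_0/18-1\ge m_0/36$.

We now construct a long legal path. Suppose first that at least $N/2$ states are not receptive. Visit them in turn, each until it is known. Each has deficit greater than $\eta$ when its turn comes. By Claim 1, the path has length at least $Nm_0/36$.

Otherwise, some group contains more than $k/2$ receptive states. Visit only these, in turn, each until it is known. When the turn of $s$ comes, all earlier samples are at distance $2r\in[3\varepsilon/2,1/4]$ from it. Its deficit must exceed $1/3$, since otherwise completing the path at $s$ would violate (4) with zero shifts. By Claim 2, $s$ takes at least $m_0/(108\eta)$ visits. The path has length at least

$$\frac{km_0}{216\eta}=\frac{m_0}{432}\min\{k^{3/2},k/\gamma\}.\qquad■$$

The remaining proofs use two facts about a pair $(w,m)$. First, $\sum\lambda_i^2\le1/m$. Applying (2) with $\tau=\frac\varepsilon2\sqrt{m_0/m}$ shows that the pair is accurate provided that

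$$\sum_i\lambda_id_i\le\big(1-\sqrt{m_0/m}\big)\,\varepsilon\tag{7}$$

whenever a legal path makes a state known. Second, for an accurate pair, (4) applied to a path visiting only $s$, with all shifts equal to $\varepsilon$, gives $\lceil m\rceil\ge m_0/2$. Hence

$$m\ge m_0/3 .\tag{8}$$

*Proof of Proposition 10:* (i) Let $\eta=k^{-1/2}$. Place $k$ states at distance 1 from all other states, and the remaining states at mutual distance $(1-\eta)\varepsilon$. If $\mu$ gives the isolated states mass $y$, the form in (3) is at least $y^2/k+(1-y)^2\eta^2\ge1/(2k)$. Claims 1 and 2 apply to this metric.

If some state is receptive, Claim 2 gives $m\ge\sqrt k\,m_0/36$. Since $w(1)=0$, each of the $k$ isolated states needs at least $m$ visits.

Suppose that no state is receptive. Take a path that makes all states known, and remove its ignored visits to make it legal. Deleting the visits to a state $s$ can only lower counters, so it leaves a legal path, after which $s$ has deficit $\Delta>\eta$. At least $\lceil\Delta/\omega(s,s)\rceil\ge m_0/18$ visits were therefore deleted. Summing over $s$ gives length at least $Nm_0/18$.

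(ii) Take $\zeta=1/(2\sqrt{D_\varepsilon})$, $h=(1-\zeta)\varepsilon$, and $m=4D_\varepsilon m_0$. Then (7) holds. Since $(1-x/\varepsilon)_+^2\le\zeta^2+w(x)$, we have $\langle w\rangle_\mu\ge3/(4D_\varepsilon)$. Lemma 3 bounds the cost by $4D_\varepsilon m=16D_\varepsilon^2m_0$.

For the lower bound, recall that $D_\varepsilon=k$ and $\eta=2/\sqrt k$. There are three cases.

- If $h<r$, no samples are shared, and Claim 1 gives cost at least $Nm_0/18$.
- If $h\ge2r$, repeated visits to another state in the group of $s$ make $s$ known. This violates (4) with zero shifts.
- If $r\le h<2r$, then $\lceil m\rceil$ visits to one state in another group make $s$ known. With all shifts equal to $\eta\varepsilon$, (4) gives $\lceil m\rceil\ge km_0/8$. Learning one group from its own samples then takes $k\lceil m\rceil\ge k^2m_0/8$ visits. ■

*Proof of Theorem 11:* Parts (i) and (iii) use clusters of $B$ states, with distance $r$ within a cluster and distance $R\in(r,2\varepsilon)$ between clusters. Put $p=w_n(r)$ and $q=w_n(R)$. Then $q=p^\nu$, where $\nu=\ln(1-R)/\ln(1-r)$.

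To *sweep* a cluster is to visit its states in turn, each until it is known. This is the path used in Claim 1 of [11]. Suppose that the cluster has not yet been visited, so that its states share a deficit $\Delta$. The number of visits per state is then nonincreasing along the sweep. If $v_j$ counts the visits to the first $j$ states, then $(v_j-v_{j-1})+pv_{j-1}\ge m\Delta$. By induction,

$$v_B\ge m\Delta\,\frac{1-(1-p)^B}p\ge m\Delta\,\frac{1-e^{-pB}}p\ge\frac{m\Delta}2\min\Big\{B,\frac1p\Big\}.\tag{9}$$

(i) Take two clusters with $B=N/2$. Let $\eta=1/(6\ln N)\le1/4$, $r=(1-\eta)\varepsilon$, and $R=(1+\eta)\varepsilon\le1/9$. The form in (3) is at least $\eta^2/2$, so $D_\varepsilon\le72\ln^2N$.

If $pB\le2$, then (8) and (9) show that sweeping one cluster takes at least $mB(1-e^{-2})/2\ge Nm_0/16$ visits.

Suppose $pB>2$. We have $\nu-1\le(R-r)/((1-R)r)\le3\eta$ and $p>1/N$, so $q/p\ge N^{-3\eta}=e^{-1/2}$. Sweep the first cluster. By (9), every counter in the second cluster is now at least $e^{-1/2}(1-e^{-2})>1/2$.

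Now sweep the second cluster, and let $s$ be its last state. It receives more weight from distance $R$ than from distance $r$. Giving shift $\varepsilon$ to each of its direct samples therefore satisfies the hypothesis of (4). It follows that $s$ is visited at least $m_0/2$ times. So is every earlier state of its cluster, and the cost is at least $Nm_0/4$.

(ii) Write $D=D_\varepsilon$, and take $n=3\sqrt D/\varepsilon$ and $m=36Dm_0$. Since $(\ln w_n)'\le-n$, for $x\le\varepsilon$ we have

$$w_n(x)\ge w_n(\varepsilon)e^{n(\varepsilon-x)}\ge w_n(\varepsilon)\,n^2(\varepsilon-x)^2 .$$

Thus $\langle w_n\rangle_\mu\ge9w_n(\varepsilon)$ for every $\mu$. By Lemma 3, every legal path has length

$$T\le\frac m{3w_n(\varepsilon)}\le12De^{4\sqrt D}m_0 .$$

It remains to check accuracy. Put $x_0=\varepsilon-1/n>0$. Then $w_n(x_0)\le e^{1/(1-\varepsilon)}w_n(\varepsilon)\le\frac32e\,w_n(\varepsilon)$. Also, $(x-x_0)_+w_n(x)\le w_n(x_0)/(en)$ for all $x$. Hence

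$$\sum_i\lambda_id_i\le x_0+\frac Tm\cdot\frac{w_n(x_0)}{en}\le\varepsilon-\frac1{2n}=\big(1-\sqrt{m_0/m}\big)\,\varepsilon,$$

which is (7).

(iii) Since $\beta<1/\gamma$, we can choose $b_1\in(0,1-\gamma)$ and $b_2\in(1,2)$ with $b_2/b_1<\beta/(\beta-1)$. Let $r=b_1\varepsilon$ and $R=b_2\varepsilon$. For small $\varepsilon$, we have $\nu\le\beta/(\beta-1)$. Take $k+1$ clusters with $B=\lceil k^\beta\rceil$. Testing the uniform distribution on one state per cluster, and using Cauchy–Schwarz on the cluster masses, gives

$$k+1\le D\le(k+1)\big(1-b_1/(1-\gamma)\big)^{-2}.\tag{10}$$

Sweep the first $k$ clusters, and let $mU$ be the total number of visits. The counters in the last cluster equal $\min\{1,qU\}$. They must be below $1/b_2$, since otherwise completing the path at one of its states would violate (4) with zero shifts.

Thus $qU<1/b_2$, and every sweep began with a deficit greater than $1-1/b_2$. Moreover, $1/p\ge q^{-(1-1/\beta)}\ge U^{1-1/\beta}$. With $c_1=(1-1/b_2)/2$, (9) yields

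$$U\ge c_1k\min\{k^\beta,\,U^{1-1/\beta}\}.$$

In either case, $U\ge(c_1k)^\beta$. Together with (8) and (10), this proves the assertion, since $k$ is arbitrary. ■
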